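# A LIMIT TO FORCING INTEGER ASSIGNMENTS BY ADDING CONSTRAINTS AND VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benders and van Nunen showed that a basic solution of the relaxed generalized assignment problem with $m$ machines and $n$ jobs has at most $m$ splits, and hence at most $m$ split jobs. Here a job divided over $\lambda$ machines counts for $\lambda-1$ splits. We study the worst-case size of a linear or semidefinite formulation, independent of the costs, that lowers this bound. If $n/m$ exceeds a constant, saving one split job requires size $2^{\Omega(n/m)}$, and the size needed to save one split is $m^{\Theta(n/m)}$. If $n\ge C_\varepsilon m^{2+\varepsilon}$, the logarithm of the size needed to save $s$ splits lies between $\Omega_\varepsilon(sn/m)$ and $O((sn/m)\log(2m/s))$. In their location allocation model with two warehouses, $L\ge2$ production lines and $B\ge CL$ buyers, lowering the bound of $L+2$ split buyers by one can require size $2^{\Omega(B)}$. No complexity assumption is used.

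**Key words** mixed integer linear programming, assignment problems, location allocation problems, extended formulations.

## 1. INTRODUCTION

The linear programming relaxation of an assignment problem with capacities leaves few assignments undecided. Benders and van Nunen [3] explained this by counting non-zero variables. With $m$ machines a basic solution has at most $m$ splits, whatever the number $n$ of jobs. They also pointed to the lack of a theory for enforcing integrality through extra constraints or variables, and suggested such additions as a way to reduce the number of non-unique assignments.

In this paper we show how far that approach can go. Arbitrary extra variables and constraints are allowed, provided that they do not depend on the costs. For $n\ge C_\varepsilon m^{2+\varepsilon}$, the worst-case size needed to save $s$ splits is exponential in $sn/m$, up to a logarithmic factor in the exponent. For the first split we find the exact order of the exponent whenever $n\ge Cm$. We also prove exponential, but less tight, bounds for saving split jobs. The hard instances have large coefficients of polynomial bit length.

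Earlier work treats related questions. For identical machines, optimal scheduling with $m-2$ preemptions is NP-hard although $m-1$ are easy [18]; see also [4]. Exponential lower bounds for formulations of scheduling polytopes are given in [20], and the number of integer variables in small formulations is studied in [6]. Pelleriti and Pokutta [16] recently obtained the bound $2^{\Omega(n)}$ for knapsack polytopes, which settles the case where all splits must disappear. Such results do not apply directly to a formulation that may keep nearly all splits and may choose where to put them.

Our proofs use lower bounds on matrix factorizations, in the line of [13], [15], [12], [16]. The main task is to construct instances in which any $s$ machines without split jobs must together solve one hard problem with $\Omega(sn/m)$ variables.

Section 2 treats the generalized assignment problem. Section 3 treats the brewery model of [3], where with two warehouses the first saving can already require size exponential in the total number of buyers. Section 4 contains comments and the remaining gaps.

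## 2. THE PRICE OF FEWER NON-UNIQUE ASSIGNMENTS IN THE GENERALIZED LINEAR ASSIGNMENT PROBLEM

Let $2\le m\le n$. An *instance* consists of integer weights $a_{ij}>0$ and capacities $b_i\ge0$. Its relaxation $P$ is given by

$$\sum_j a_{ij}x_{ij}\le b_i\qquad i=1,\dots,m,\tag{1}$$

$$\sum_i x_{ij}=1\qquad j=1,\dots,n,\tag{2}$$

and $x\ge0$. A job with $\lambda$ positive variables accounts for $\lambda-1$ *splits*, and it is a *split job* if $\lambda\ge2$. The proof of Theorem 1 in [3] shows that each vertex of $P$ has at most $m$ splits.

A *linear formulation of size* $r\ge1$ is a system of $r$ linear inequalities and any number of equations, in any number of variables, together with an affine map to $x$-space. The image $Q$ of its solution set must contain all integer points of $P$. A *semidefinite formulation* has a linear matrix inequality of order $r$ instead, so that linear formulations are the diagonal case.

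The formulation *guarantees $k$ splits* if

$$Q\subseteq\operatorname{conv}\{x\in P: x\text{ has at most }k\text{ splits}\}.$$

Guaranteeing $k$ split jobs is defined in the same way. The requirement is met if $Q\subseteq P$ is a polytope whose vertices have at most $k$ splits. It is also met if, for every cost vector, an optimum over $Q$ can be converted into such a point of $P$ without raising the cost.

For $1\le s\le m$, let $\sigma(m,n,s)$ be the least $r$ such that every instance has a linear formulation of size at most $r$ that guarantees $m-s$ splits. Define $\tau(m,n,s)$ likewise for split jobs, so that $\tau\le\sigma$. All lower bounds below hold for semidefinite formulations as well. The letter $C$ denotes a sufficiently large constant. Constants are absolute unless a subscript indicates otherwise.

We start with an upper bound, obtained by disjunctive programming [2].

**Theorem 1**

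$$\log\sigma(m,n,s)=O\Big(\frac{sn}{m}\log\frac{2m}{s}\Big).$$

*The formulation can be chosen so that each of its basic feasible solutions has at most $m-s$ splits.*

**Proof**

In an integer solution, the $s$ machines with the fewest jobs receive at most $N=\lfloor sn/m\rfloor$ jobs together. Form a network with a source and nodes $(S,t,J)$, where $S$ is a set of $s$ machines, $0\le t\le s$, and $J$ is a set of at most $N$ jobs. Join the source to each $(S,0,\emptyset)$. Join $(S,t-1,J)$ to $(S,t,J')$ if $J\subseteq J'$ and $J'\setminus J$ fits on the $t$-th machine of $S$. Call $(S,s,J)$ terminal if the relaxation $P_{S,J}$ for the remaining machines and jobs is non-empty.

Send one unit of flow from the source to the terminals. Attach to each terminal a copy of the system for $P_{S,J}$, with right-hand sides multiplied by the inflow. Then $x$ is a linear function of the flows and the copies, and every integer point of $P$ is represented.

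By path decomposition, each vertex consists of one path and one vertex of the corresponding $P_{S,J}$. It therefore has at most $m-s$ splits. The size is $O\big(mn\binom ms(2en/N)^N\big)$, which gives the bound. ∎

The lower bounds require three lemmas. We use the following known fact. There are constants $\Delta\in\mathbb N$ and $\alpha>0$ such that, for every large $K$, there is a system of $M=\Delta K$ *parity equations* $z_uz_vz_w=\pm1$ on $z\in\{\pm1\}^K$, each in three distinct variables, with the properties below. We write $f_e(z)\in\{0,1\}$ for the indicator that equation $e$ is violated, and $z^S=\prod_{v\in S}z_v$.

* **(F1)** Every $z$ violates at least $M/3$ equations.
* **(F2)** If variable $v$ occurs in $d_v$ equations, then $\sum_v d_v^2\le24\Delta^2K$.
* **(F3)** There is a linear functional $\Lambda$ on functions of $z$ with $\Lambda(1)=1$, all $\Lambda(f_e)=0$, all $|\Lambda(z^S)|\le1$, and $\Lambda(h^2)\ge0$ whenever $\deg h\le\alpha K$.

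A random system satisfies (F1) with high probability by the Chernoff bound, and (F2) with probability at least $1/2$ by Markov's inequality. It satisfies (F3) with high probability by the theorem of Grigoriev [11] and Schoenebeck [17], with $\Lambda$ set to zero on monomials of degree above $2\alpha K$.

A *pointer* is a vector $p\in[q]^K$, where $[q]=\{1,\dots,q\}$. A *table* is an array $y\in\{\pm1\}^{K\times q}$. Put $y[p]=(y_{v,p_v})_v$. Fix an integer $q_0\ge4$ with $q_0^{\alpha/8}\ge96\Delta$.

The idea of applying $\Lambda$ to a factorization is due to Lee, Raghavendra and Steurer [13]. Exponential bounds of this kind appear in [15], [12], [16], but they either keep the approximation gap fixed or deteriorate as it shrinks. Our gap shrinks with $m$, so we prove the version we need.

**Lemma 1**

*Let $q\ge q_0$ and $0\le\mu_e\le\mu$. Let $Q$ be an affine image of the solution set of a linear matrix inequality of order $r$ and linear equations. Suppose that there are points $x^p\in Q$ and linear functions $c_y$ such that $c_y\ge1$ on $Q$ and*

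$$c_y(x^p)=\sum_e\mu_ef_e(y[p])$$

*for all pointers $p$ and tables $y$. Then $r\ge q^{\alpha K/8}/\mu$.*

**Proof**

Norms are Frobenius norms and expectations are uniform. We first show that for any function $Y(y)$ with positive semidefinite (psd) matrix values there are psd block matrices $\Gamma(p)=(\Gamma_{S,S'}(p))_{S,S'\subseteq[K]}$ with

$$\mathbb E\big[Y(y)\mid y[p]=z\big]=\sum_{S,S'}q^{-(|S|+|S'|)/4}z^Sz^{S'}\Gamma_{S,S'}(p),\qquad \mathbb E_p\|\Gamma(p)\|^2\le\mathbb E_y\|Y(y)\|^2.\tag{3}$$

Let $K=1$. The conditional expectation is $Y_0+zY_p$, where $Y_0=\mathbb EY$ and $Y_p=\mathbb E[y_pY]$. Define $U,V$ by $U\pm V=(Y_0\pm Y_p)^{1/2}$. Then $Y_0=U^2+V^2$ and $Y_p=UV+VU$. The identity in (3) holds for the psd matrix

$$\Gamma(p)=\begin{pmatrix}U^2&q^{1/4}UV\\ q^{1/4}VU&q^{1/2}V^2\end{pmatrix}.$$

Clearly $\|U^2\|\le\|Y_0\|$. Since $U$ and $VUV$ are psd,

$$\|Y_p\|^2=2\|UV\|^2+2\operatorname{tr}(UVUV)\ge2\|UV\|^2.$$

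In an eigenbasis of $V$ we have $(U^2)_{kk}\ge U_{kk}^2\ge V_{kk}^2$, because $U\pm V$ are psd. Hence $\|V^2\|^2\le\operatorname{tr}(U^2V^2)=\|UV\|^2$. Together these give

$$\|\Gamma(p)\|^2\le\|Y_0\|^2+(\sqrt q+q/2)\|Y_p\|^2\le\|Y_0\|^2+q\|Y_p\|^2.$$

Averaging over $p$ and applying Bessel's inequality proves (3) for $K=1$. For general $K$, apply this step to the first row of $y$ with the other rows fixed. For each $p_1$ the result is a psd function of the other rows, to which induction applies.

Now put $F=\sum_e\mu_ef_e-1$. By the factorization theorem ([21], [10]; see [16, Theorem 2.4]), the values of non-negative affine functions at points of $Q$ factor through psd matrices of order $r+1$. Thus

$$F(y[p])=\operatorname{tr}\big(X(p)Y(y)\big)$$

with $X(p)$ and $Y(y)$ psd. After restricting to the range of $\mathbb E_pX(p)$ and changing basis, we may assume $\mathbb E_pX(p)=I$. Then $\|Y(y)\|\le\operatorname{tr}Y(y)\le\mu M$. By Markov's inequality some $p$ has $\operatorname{tr}X(p)\le3(r+1)$ and $\|\Gamma(p)\|^2\le3\mu^2M^2$. For this $p$, (3) gives

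$$F(z)=\sum_{S,S'}G_{S,S'}z^Sz^{S'},\qquad G_{S,S'}=q^{-(|S|+|S'|)/4}\operatorname{tr}\big(X(p)\Gamma_{S,S'}(p)\big).$$

The matrix $G$ is psd. So the terms with $|S|,|S'|\le\alpha K$ form a sum of squares on which $\Lambda$ is non-negative. Each of the at most $4^K$ other coefficients has absolute value at most $12r\mu Mq^{-\alpha K/4}$. Since $\Lambda(F)=-1$,

$$1\le12r\mu M\,4^Kq^{-\alpha K/4}\le r\mu\,q^{-\alpha K/8}.\qquad∎$$

Our instances are built from *registers*. A register belongs to a group of $g$ machines, numbered by a bijection $\iota$ onto $\mathbb Z_g$, and consists of $g$ jobs labelled by $\mathbb Z_g$. These jobs are *admissible* only for the machines of the group. Machine $i$ *reads* $\rho\in\{0,\dots,g-1\}$ if it takes job $\rho+\iota(i)$. A reading is thus a linear function of the machine's variables.

If all machines of the group read the same value, each job is taken exactly once. Machines $i,i'$ that read $\rho,\rho'$ take the same job precisely when

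$$\rho-\rho'\equiv\iota(i')-\iota(i)\pmod g.\tag{4}$$

Each machine $i$ will have a *local system* $E_ix_i=h_i$ of integer equations in its admissible variables. For each of its registers, this system contains the *register equation*, which says that the machine's variables in that register sum to 1. The machine is *sound* at $x$ if $x_i$ is a 0-1 solution of its local system.

We aggregate each local system into one capacity constraint. For integer row vectors $\theta_i$, put $a_i=\theta_iE_i$ and $b_i=\theta_ih_i$, and give inadmissible pairs the weight $b_i+1$. Let $\Phi$ be the face of $P$ on which all constraints (1) are tight and all inadmissible variables vanish.

Aggregation is classical for integer points [5]. We need it for fractional points too, and use the support graph familiar from [14].

**Lemma 2**

*The $\theta_i$ can be chosen so that all $a_i$ are positive and, at every $x\in\Phi$ with at most $m-s$ splits, at least $s$ machines are sound.*

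**Proof**

Consider the bipartite graph on the machines and the split jobs whose edges are the fractional variables. Its number of nodes minus its number of edges equals $m$ minus the number of splits. So at least $s$ components are trees. We choose the $\theta_i$ so that every tree component is a single sound machine.

Fix a pattern that specifies which variables are 0, 1 or fractional. Let $E_i^j$ be column $j$ of $E_i$, and put $u_i=h_i-\sum_{j:x_{ij}=1}E_i^j$. If an isolated machine $i$ is not sound, then $u_i\neq0$, and the pattern requires the non-zero polynomial $\theta_iu_i$ to vanish.

Next take a tree component with an edge. Split jobs have degree at least 2, so some machine $i$ is a leaf. Let $j$ be its neighbour. The equations (1) and (2) of the other nodes of the tree form a square system in the edge variables. Matching each node with its edge towards $i$ shows that this system is triangular, with positive diagonal when the weights are positive. By Cramer's rule $x_{ij}=N_1/N_2$, where $N_1,N_2$ are polynomials of degree less than $m$ in the multipliers and do not involve $\theta_i$. The equation of machine $i$ becomes

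$$(\theta_iu_i)N_2-(\theta_iE_i^j)N_1=0.$$

Suppose that this polynomial is identically zero. Take the coefficient of the entry of $\theta_i$ that multiplies the register equation containing $j$. It gives $N_1=kN_2$ for an integer $k$. Then $x_{ij}$ is an integer, and the pattern cannot occur.

Thus each unwanted pattern is either impossible or requires a non-zero polynomial of degree at most $m$ to vanish. The product of these at most $3^{mn}$ polynomials is non-zero somewhere in every integer box with $m3^{mn}+1$ values per coordinate. Choose a box in which the multipliers of the register equations are so large that all $a_i$ are positive. ∎

We now connect machines with parity equations, using local-view variables as in [9]. A machine $i$ *holds* equation $e$ if, for every $\omega\in[q]^e$, one of its variables is designated $\xi_{i,e,\omega}$. Here $\omega$ gives pointer values to the three variables of $e$. The local system requires $\sum_\omega\xi_{i,e,\omega}=1$. It also requires, for each $v$ and each $\kappa\in[q]$, that

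$$\pi_{i,v,\kappa}=\sum_{\omega:\,\omega_v=\kappa}\xi_{i,e,\omega}$$

has the same value for all equations $e\ni v$ held by $i$. A sound machine therefore *names* a value $p_v$ for every variable in its equations.

Unless stated otherwise, each $\xi_{i,e,\omega}$ is a *private bit*. It indicates that $i$ reads 1 in a separate register shared with one other machine, and that machine imposes only the register equation on it. A private bit costs two jobs.

**Lemma 3**

*Let $q\ge q_0$, and suppose that a construction of this kind with at most $n$ jobs has the following properties.*

**(A)** *For each pointer $p$ there is an integer assignment $x^p$, using only admissible pairs, at which all machines are sound and name the values of $p$.*

**(B)** *Whenever $s$ machines are sound at a point of $\Phi$, there is a pointer $p$ such that more than $2M/3$ equations $e$ have $\xi_{i,e,p|_e}=1$ for some $i$.*

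*Then $\log\sigma(m,n,s)=\Omega(K\log q)$. If every group has at most two machines, the same holds for $\tau$.*

**Proof**

Pad to $n$ jobs with one-machine registers, and choose weights by Lemma 2. Let $Q$ have size $r$ and guarantee $m-s$ splits. The set $Q\cap\Phi$ is obtained by adding equations, and it contains all $x^p$. Since $\Phi$ is a face, $Q\cap\Phi$ lies in the convex hull of the points of $\Phi$ with at most $m-s$ splits. Put

$$c_y(x)=\sum_{i,e,\omega}f_e(y[\omega])\,\xi_{i,e,\omega}.\tag{5}$$

By Lemma 2, (B) and (F1), we have $c_y\ge1$ at each of those points. Lemma 1 applies with $\mu_e\le m$ the number of holders of $e$, and gives

$$r\ge q^{\alpha K/8}/m.\tag{6}$$

To remove the divisor, consider also the instance $a_{ij}=1$, $b_i=n$. Its integer hull has dimension at least $m$, whereas a bounded $Q$ of size $r$ has dimension at most $r^2$. So the worst-case size $r$ also satisfies $r^2\ge m$, and hence $r^3\ge q^{\alpha K/8}$.

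If every group has at most two machines, splits and split jobs coincide on $\Phi$, and the same proof applies to $\tau$. ∎

**Theorem 2**

*If $n\ge Cm$, then*

$$\log\tau(m,n,1)=\Omega\Big(\frac nm\Big)\qquad\text{and}\qquad\log\sigma(m,n,1)=\Theta\Big(\frac nm\log m\Big).$$

**Proof**

Let every machine hold every parity equation. Then (A) and (B) hold with $s=1$. With $q=q_0$ and private bits there are $2mq^3M$ jobs. We can take $K=\Theta(n/m)$, and Lemma 3 gives the bound for $\tau$. It also gives the lower bound for $\sigma$ if $m<q_0^3$.

If $m\ge q_0^3$, take $q=\lfloor m^{1/3}\rfloor$. Instead of private bits, use for each $e$ one register shared by all machines. Identify $[q]^e$ with a subset of $\mathbb Z_m$, and let $\xi_{i,e,\omega}$ indicate that $i$ reads $\omega$. Properties (A) and (B) still hold, and there are only $mM$ jobs. So again $K=\Theta(n/m)$, now with $\log q=\Theta(\log m)$. The upper bound is Theorem 1. ∎

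To obtain the exponent $sn/m$, many machines must be forced to agree on common data. Comparing $k$ bits separately for each pair among $g$ machines costs about $g^2k$ jobs. The next lemma does this with $O(gk)$ jobs when $k$ is large.

That such a rate is possible was discovered by Gargano, Körner and Vaccaro [8]. The form with differences in $\mathbb Z_g$ is that of Alon and Alweiss [1]. We need a code that a few registers and linear equations can verify. We therefore replace their argument about first and last differences by the classical fact that a vertex of a Minkowski sum has a unique decomposition.

**Lemma 4**

*Fix an integer $D\ge1$. Suppose that each machine $i$ in a group of $g\ge2$ machines has a vector $u^i$ of $k$ integer linear forms that are 0-1 valued when $i$ is sound. One can add $O_D(k+g^{1+2/D})$ registers for this group, and local equations, such that:*

1. *each 0-1 solution of an old local system extends uniquely, and the new readings are the same function of $u^i$ for all machines of the group;*
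2. *if $u^i\ne u^{i'}$ for two machines of the group, their extended solutions have a job in common.*

**Proof**

Let $\ell=\lceil g^{1/D}\rceil$. Choose distinct points $w_0,\dots,w_{g-1}$ of the form $(w,|w|^2)$ with $w\in\{0,\dots,\ell-1\}^D$. They lie on a paraboloid, so each is a vertex of their convex hull.

Place the $k$ bits of $u$ at fixed points of the box $\{0,\dots,\ell-1\}^D\times\{1,\dots,\lceil k/\ell^D\rceil\}$, and put $u=0$ elsewhere in $\mathbb Z^{D+1}$. Define

$$\psi_\nu(u)=\sum_{\rho=0}^{g-1}\rho\,u(\nu-w_\rho).$$

The number of indices $\nu$ for which this form is not identically zero is at most

$$(2\ell)^D\big(\lceil k/\ell^D\rceil+D\ell^2\big)=O_D(k+g^{1+2/D}).$$

For each of them add three registers. Require $\psi_\nu(u^i)$ to equal the reading of the first plus $g$ times the reading of the third. For every $\rho$, equate the variable for reading $\rho$ in the first register with the variable for reading $-\rho \bmod g$ in the second. Since $0\le\psi_\nu<g^2$, these equations determine the readings. This proves statement 1.

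Now let $u^i\ne u^{i'}$ and $\rho\equiv\iota(i')-\iota(i)$. Choose a linear functional that is uniquely maximized at $w_\rho$ among $w_0,\dots,w_{g-1}$. After a small perturbation it also has a unique maximizer $\nu_0$ on the support of $u^i-u^{i'}$.

Put $\nu=\nu_0+w_\rho$. For $\rho'\ne\rho$ the functional is larger at $\nu-w_{\rho'}$ than at $\nu_0$, so this point lies outside the support. Consequently

$$\psi_\nu(u^i)-\psi_\nu(u^{i'})=\pm\rho.$$

By (4), the two machines take the same job in the first or the second register of $\nu$. ∎

**Theorem 3**

*Let $1\le s\le m$ and $\varepsilon>0$.*

(a) *If $n\ge C_\varepsilon m^2(m/s)^\varepsilon$, then $\log\sigma(m,n,s)=\Omega_\varepsilon(sn/m)$.*

(b) *If $n\ge C(m^2/s)\log(2m/s)$, then $\log\tau(m,n,s)=\Omega(s^2n/m^2)$.*

**Proof**

Put $q=q_0$, $g=\lceil6m/s\rceil$ and $T=\lceil s\ln(em/s)\rceil$. Form sets $G_1,\dots,G_T$ of machines, each by $g$ independent uniform draws. A given set of $s$ machines misses $G_t$ with probability at most $e^{-6}$. The probability that some set of $s$ machines misses at least $T/3$ of the $G_t$ is therefore at most

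$$\binom ms2^Te^{-2T}\le(2/e)^T<1.$$

Fix a choice for which this does not happen.

Take $K$ divisible by $T$ and divide the parity equations into $T$ equal parts. Let the machines of $G_t$ hold part $t$. The private bits cost $O(gK)$ jobs, and any $s$ machines together hold more than $2M/3$ equations. It remains to make their named values agree.

(a) For $t<t'$, let $V_{tt'}$ be the set of variables that occur in both parts. Unless $|G_t\cup G_{t'}|=1$, apply Lemma 4 with $D=\lceil4/\varepsilon\rceil$ to the group $G_t\cup G_{t'}$ and the forms $\pi_{i,v,\kappa}$ with $v\in V_{tt'}$. Statement 1 of that lemma gives (A).

Given $s$ sound machines, choose one holder among them for each part that they hold. By (2), different sound machines have no job in common. By statement 2, the chosen holders of parts $t,t'$ agree on $V_{tt'}$. Their values on their respective parts therefore extend to one pointer, which gives (B).

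By (F2), $\sum_{t<t'}|V_{tt'}|\le\sum_vd_v^2=O(K)$. So the number of jobs is

$$O_\varepsilon\big(gK+T^2g^{2+2/D}\big)=O_\varepsilon\big(gK+m^2(m/s)^\varepsilon\big).$$

Since $gT=O(m^2)$, the hypothesis allows a sufficiently large multiple $K$ of $T$ with $K=\Theta_\varepsilon(n/g)$. Lemma 3 completes the proof of (a).

(b) At most $gd_v$ machines name a value for $v$. For each pair of them and each $\kappa$, add a two-job register in which each of the two must read its own $\pi_{i,v,\kappa}$. Property (A) is clear. By (4), different readings would use the same job, so (B) holds.

All groups have at most two machines, and by (F2) there are $O(g^2K)$ jobs. Since $g^2T=O((m^2/s)\log(2m/s))$, we can take $K=\Theta(n/g^2)$ and apply Lemma 3. ∎

In particular, let $\delta>0$ be fixed and $n\ge C_\delta m$. A guarantee of $(1-\delta)m$ split jobs then requires size $2^{\Omega_\delta(n)}$ in the worst case. By Theorem 1, size $2^{O(n)}$ already suffices to remove all splits.

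## 3. THE PRICE OF FEWER NON-UNIQUE ASSIGNMENTS IN THE LOCATION ALLOCATION PROBLEM

In the brewery model of [3], $L$ production lines supply warehouses, and each of $B$ buyers is assigned to one warehouse. Let $t_{klw}\ge0$ be the amount of product $k$ made on line $l$ for warehouse $w$, and let $x_{bw}\in\{0,1\}$ assign buyer $b$ to warehouse $w$. With demands $d_{bk}$, production times $\beta_{kl}$, storage factors $\gamma_{kw}$ and zero lower capacities, the constraints are

$$\sum_lt_{klw}=\sum_bd_{bk}x_{bw},\qquad\sum_{k,w}\beta_{kl}t_{klw}\le1,\qquad\sum_{b,k}\gamma_{kw}d_{bk}x_{bw}\le U_w,\qquad\sum_wx_{bw}=1.$$

Formulations and guarantees are defined as before, now in $(t,x)$-space. A formulation must contain all feasible points with $x$ integer.

If there are two warehouses and both store every product, Theorem 2 of [3] bounds the number of split buyers in a basic solution by $L+2$. A disjunction over all assignments removes all splits, with size $2^B$ times a polynomial. We show that saving one split buyer can cost the same order in the exponent.

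**Theorem 4**

*Let $L\ge2$ and $B\ge CL$. There is an instance with two warehouses, $L$ lines, $L+2$ products and $B$ buyers with the following properties. Every basic feasible solution of its relaxation has at most $L+2$ split buyers. Every linear or semidefinite formulation that guarantees $L+1$ split buyers has size $2^{\Omega(B)}$.*

**Proof**

We first construct an integer system $Ex=h$ whose solutions in the unit cube are either integer or have many fractional coordinates. Start with $q=q_0$ and $N=q^3M$ variables $\xi_{e,\omega}$, subject to the equations that make them name a pointer.

There is a constant $\delta>0$ such that, for all large $N$, some binary $N\times2N$ matrix $H$ has bounded row weights and the following property. For every non-empty set of at most $\delta N$ columns, some row has exactly one 1 in these columns. A random biregular bipartite expander gives such a matrix [19].

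The kernel of $H$ over $\mathbb F_2$ has dimension at least $N$, so some $N$ coordinates of a kernel vector can be prescribed freely. Identify these with the $\xi_{e,\omega}$, and introduce variables for the other $N$ columns. As in [7], introduce for each row a variable $\eta_I$ for every even subset $I$ of its support. Require

$$\sum_I\eta_I=1,\qquad x_j=\sum_{I\ni j}\eta_I\quad\text{for each }j\text{ in the support}.$$

Every pointer $p$ is named by an integer solution $x^p$.

Consider a solution in the unit cube with at most $\delta N$ fractional coordinates. If some column variable is fractional, some row contains exactly one fractional column variable. All sets $I$ of that row with $\eta_I>0$ agree on the other columns, and by parity they agree on this one too. This is a contradiction. So all column variables are integer, and then so are all $\eta_I$.

Add a complement $1-x_j$ for each variable, and pad with variables fixed at zero. With $K=\Theta(B)$ we obtain exactly $B$ variables, and $L+1\le\delta N$ if $C$ is large. The sum of all variables is now a constant strictly between 0 and $B$. Include this equation in $Ex=h$.

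There are finitely many subspaces spanned by at most $L+1$ columns of $E$ and one vector $E\bar x-h$ with $\bar x\in\{0,1\}^B$. Each has dimension at most $L+2$. Choose an integer matrix $\Theta$ with $L+2$ rows that is injective on all of them. This only requires finitely many non-zero polynomials not to vanish. As in Lemma 2, we can also make $\Theta E$ positive, by using large multipliers for the sum equation.

If $x\in[0,1]^B$ has at most $L+1$ fractional coordinates, then $Ex-h$ lies in one of these subspaces. For such $x$,

$$\Theta(Ex-h)=0\quad\Longrightarrow\quad Ex=h\text{ and }x\text{ is integer}.\tag{7}$$

Now identify $x_b$ with $x_{b1}$, and put $d_{bk}=(\Theta E)_{kb}$ and $u=\Theta(Ex-h)$. Compared with the points $x^p$, warehouse 1 needs $u_k$ more of product $k$, and warehouse 2 needs $u_k$ less.

Consider the following production plan. Product $k\le L$ is made on line $k$ for warehouse 1, and on line $k+1$ (modulo $L$) for warehouse 2. The last two products are made on line 1 for both warehouses.

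On line $l$, let product $l$ take two time units and every other product one. Let all $\gamma_{kw}=1$, except that $\gamma_{L+2,2}=2$. Choose the time unit of each line and the capacities $U_w$ so that all capacity constraints are tight under this plan when $u=0$.

Neither warehouse can serve all buyers, and all demands are positive. Both warehouses therefore store every product in every feasible solution, so the bound $L+2$ applies.

Let $\Phi$ be the face of the relaxation on which all production variables outside the plan vanish and all $L+2$ capacity constraints are tight. On $\Phi$ the lines give $2u_l=u_{l-1}$ cyclically, so $u_1=\dots=u_L=0$. The warehouses then give

$$u_{L+1}+u_{L+2}=0,\qquad u_{L+1}+2u_{L+2}=0.$$

Hence $u=0$. By (7), every point of $\Phi$ with at most $L+1$ split buyers has $x$ integer and names a pointer.

Let $Q$ guarantee $L+1$ split buyers. Then $Q\cap\Phi$ lies in the convex hull of these points, and it contains every $x^p$ with its production plan. By (F1) the functions (5), without the index $i$, are at least 1 on $Q\cap\Phi$. Lemma 1 with $\mu=1$ gives size $2^{\Omega(K)}=2^{\Omega(B)}$. ∎

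## 4. EXTENSIONS AND COMMENTS

The constructions for split jobs use at most two admissible machines per job. Suppose that this restriction is built into the model by fixing the other variables at zero. Some $s$ machines then have at most $2sn/m$ variables together, and a disjunction over these saves $s$ split jobs with size $O(mn\,4^{sn/m})$. Inequality (6) still holds. For this class and $n\ge Cm$, the size needed to save one split job is therefore $2^{\Theta(n/m)}$, up to polynomial factors.

The weights supplied by Lemma 2 have $O(mn)$ bits in our constructions. For fixed $m$, large weights are unavoidable, since dynamic programming over load vectors gives an integral formulation of size $O(mn\prod_i(b_i+1))$. Our results concern the worst case. They do not exclude useful additions for particular data or for one particular cost vector.

Two gaps remain. For splits, in the range of Theorem 3(a), the exponent is determined up to a constant factor when $s$ is bounded or proportional to $m$. In between, a factor of at most $O_\varepsilon(\log(2m/s))$ is left.

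For split jobs, in the range of Theorem 3(b), our lower bound on the exponent is only $\Omega(n/m+s^2n/m^2)$. Lemma 4 does not help here, because one job divided over many machines can make all of them unsound. We do not know whether the exponent for split jobs also grows linearly in $s$.
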